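# Ordered unitary coupled cluster provably converges for weakly interacting fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the factorized unitary coupled cluster (UCC) ansatz for $n$ fermionic modes with bounded, gapped orbital energies and a real two-body interaction that is weaker than a threshold independent of $n$. If the interaction also decays fast enough, then in a suitable order of the factors the energy is strongly convex on a region containing both the reference determinant and the exact ground state. The convexity constant depends neither on $n$ nor on the excitation rank. Stochastic gradient descent then reaches total energy error $\epsilon$ with $O((n^2/\epsilon)(n/\epsilon)^{8q})$ single-shot gradient measurements, where $q\to0$ with the coupling for finite-range interactions. In the black-box setting $\Omega(n^2/\epsilon)$ are necessary. For weak interactions that are merely summable, we prove uniform strong convexity of the singles-and-doubles ansatz and give a polynomial-cost UCC algorithm for the ground energy.

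*Introduction.—* A variational algorithm minimizes the energy $f(\theta)=\langle\theta|H|\theta\rangle$ of a parameterized state using noisy measurements. Harrow and Napp [1] showed that its cost depends on the shape of $f$. If the outer loop knows a region on which $f$ is strongly convex, then gradient measurements and stochastic gradient descent (SGD) reach precision $\epsilon$ at a cost proportional to $1/\epsilon$. They verified this hypothesis for $n$ non-interacting spins, where the optimal cost is $\Theta(n^2/\epsilon)$. They left open whether it holds for interacting systems and for the ansätze used in practice.

The standard physically motivated ansatz is unitary coupled cluster [2, 3]. We perform a particle–hole transformation, so that the reference determinant (for example the Hartree–Fock state) is the vacuum $|0\rangle$. For a nonempty set $S$ of modes of even size, put
$$\tau_S=\prod_{x\in S}a_x^\dagger,\qquad \kappa_S=\tau_S-\tau_S^\dagger,\qquad |S\rangle=\tau_S|0\rangle .$$
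The factorized UCC state is
$$|\theta\rangle=U(\theta)|0\rangle,\qquad U(\theta)=\prod_S e^{\theta_S\kappa_S},\qquad \theta_S\in\mathbb R. \tag{1}$$
Keeping only singles ($|S|=2$) and doubles ($|S|=4$) gives UCCSD.

A convergence theorem needs a convex region containing both $\theta=0$ and the ground state. Even at weak coupling there are two obstacles. First, these two states typically have exponentially small overlap, so an expansion around the ground state in operator norm does not reach the starting point. Second, a fixed *total* error requires excitations whose rank grows with $n$, and a weak rotation of every mode acts strongly on an excitation of high rank.

We show that the order of the factors in (1) removes both obstacles. The least important excitations should act on the reference first, and the most important last. For weak, decaying interactions the Hessian in all of the amplitudes, of which there may be exponentially many, then stays within a constant factor of the diagonal matrix of orbital energy denominators. The same region contains the exact ground state. In the opposite order, uniform strong convexity fails even without interactions.

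Our results are perturbative, and we have not optimized the threshold. They concern the convergence and measurement cost of UCC, and make no claim of an advantage over classical computation.

*Prior work.—* The closest convergence guarantee is that of Žunkovič et al. [4]. It assumes a gapped path, an ansatz that represents the ground states along it, and a nondegenerate metric. Its convex region shrinks with the number of parameters and with $\|H\|$. Other analyses impose structural conditions on the circuit or optimize over the full unitary group [5, 6]. Some restriction is necessary, since even finding a local minimum is NP-hard [7]. Here representability, the gap and convexity are all derived from a condition on the coefficients of $H$.

Evangelista, Chan and Scuseria [8] proved that suitably ordered products (1) can represent any state, but did not control the amplitudes or the Hessian as $n$ grows. Grimsley et al. [9] observed numerically that the order matters. For *non-unitary* coupled cluster the commutator series terminates and much more is known [10–13]. This includes a polynomial-time classical algorithm for weakly interacting spins on bounded-degree graphs [13].

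Our norm and fixed-point equation are modeled on those of Kirkwood and Thomas [11] and Datta and Kennedy [12]. Fröhlich and Pizzo [14] conjugate a Hamiltonian by local unitaries of increasing size, an idea we adapt to UCC factors. Our proof of the gap is a standard relative-boundedness argument [15], and gap stability for lattice fermions is known [16]. Weakly interacting lattice ground states can also be prepared dissipatively [17]. Our last algorithm is a thresholded version of the selected projective eigensolver of Stair and Evangelista [18].

*Black-box model.—* A *monomial* is a product of factors $a_x$, $a_x^\dagger$, $n_x$ or $1-n_x$ on distinct modes. It is *even* if it contains an even number of factors $a_x,a_x^\dagger$. We consider
$$H=H_0+\sum_{2\le|X|\le4}V_X,\qquad H_0=\sum_{x=1}^n\omega_xn_x,\qquad 1\le\omega_x\le\Lambda .$$
Each $V_X$ is a Hermitian, real linear combination of even monomials on the modes in $X$. The absolute values of its coefficients sum to at most $u_X$. For $0<q\le1$ we call $H$ *$q$-weak* if
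$$\max_x\sum_{X\ni x}u_X^{\,q}\le c/\Lambda, \tag{2}$$
where $c$ is a small absolute constant. We write $E_0$ for the ground energy and $\omega_S=\sum_{x\in S}\omega_x$.

No lattice is assumed. For $q=1$, condition (2) only bounds the total interaction felt by one mode, so dense couplings are allowed. Smaller $q$ requires decay. Suppose each mode lies in at most $d$ terms, each with $u_X\le g\le c/(d\Lambda)$. Then (2) holds with
$$q=\frac{\log(d\Lambda/c)}{\log(1/g)} .$$
Exponentially decaying lattice interactions satisfy (2) for any fixed $q>0$ at small enough coupling.

The outer loop knows $\Lambda$ and the bounds $u_X$, and accesses $H$ through an oracle. A query specifies circuits for two states $\psi,\psi'$ and a set $D$ of modes. It returns $y=\pm1$ with
$$\mathbb E\,y=\frac{\mathrm{Re}\,\langle\psi|H_D|\psi'\rangle}{4\Lambda|D|}, \tag{3}$$
where $H_D$ is the sum of the terms $\omega_xn_x$ and $V_X$ that meet $D$.

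To implement a query, expand $H_D$ in Majorana strings. The coefficients have absolute sum at most $2\Lambda|D|$. Sample each string with probability equal to its absolute coefficient divided by $4\Lambda|D|$, and run one Hadamard test. With the remaining probability, return a fair coin. This is the sampling oracle of [1] with two changes: $D$ replaces the light cone, and the normalization is a known bound. For a gradient measurement, the two circuits differ by one inserted Majorana string.

*Strong convexity.—* We order the excitations by a *cost* $w(Z)$, defined for sets with $|Z|\ge2$. Two costs are used.

- The *rank cost* is $w(Z)=|Z|$.
- For the *cover cost*, give each interaction support $X$ the price $\frac12\log(1/u_X)$. Then $w(Z)$ is the least total price of a family of supports that covers $Z$ and is connected under intersection.

Order the even sets of finite cost by increasing cost, breaking ties first by increasing size and then arbitrarily. Denote this order by $\prec$. The product (1) is written from left to right in this order, so cheap excitations act last. The feasible set is the polytope
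$$\mathcal X=\{\theta:\|\theta\|_w\le\delta\},\qquad \|\theta\|_w=\max_x\sum_{S\ni x}|S|\,w(S)\,e^{w(S)}|\theta_S| ,$$
where $\delta=c_1/\Lambda$ for an absolute constant $c_1$. The ansatz and the feasible set depend only on information that the outer loop has. Let $\Omega=\mathrm{diag}(\omega_S)$, so that $\Omega\succeq2I$.

**Theorem 1** (Strong convexity at all ranks). *Let $H$ be $q$-weak with $q\le1/4$, and use the cover cost.*

*(a) There is $\theta^*\in\mathcal X$ such that $|\theta^*\rangle$ is the unique ground state of $H$. The spectral gap is at least $1/2$.*

*(b) For every $\theta\in\mathcal X$, we have $\Omega\preceq\nabla^2f(\theta)\preceq3\Omega$.*

Every truncation of the ansatz is a restriction to a coordinate subspace, and so inherits (b). Part of the theorem survives without the decay assumption.

**Theorem 2** (Summable interactions). *Let $H$ be $1$-weak, and use the rank cost.*

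*(a) The conclusion of Theorem 1(a) holds.*

*(b) The UCCSD energy satisfies $\Omega\preceq\nabla^2f\preceq3\Omega$ on the singles-and-doubles section of $\mathcal X$. Its minimizer on that section is an interior point.*

The proofs are in Sections I–III of the Supplemental Material. We expand $U^\dagger HU$ in nested commutators, indexed by trees of overlapping sets. Normally a large set offers many places to attach small ones, so every conjugation loses some decay. In our order, an excitation only acquires children that cost at least as much as it does. Each child can then pay for its own attachment, and no decay is lost.

The Hessian requires a further idea, because one set in the tree carries no small amplitude. We show that this set can either borrow decay from a costlier one, or is determined by the others through particle-number parity.

*Lower bounds.—* The bound of [1] carries over to the oracle (3).

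**Theorem 3** (Query lower bound). *Fix $q\in(0,1]$ and $\Lambda\geq 1$. Let $n$ be even and $\epsilon/n$ sufficiently small. Suppose an algorithm makes $T$ queries and, for every $q$-weak $H$, outputs a description of a state of expected energy at most $E_0+\epsilon$. Then $T\ge n^2/(40\epsilon)$.*

The order of the factors cannot be chosen freely.

**Proposition 4** (The opposite order). *Group the modes into $m+1$ consecutive pairs $S_0,\dots,S_m$. Let $H=\sum_xn_x+g\sum_i(\tau_{S_i}+\tau_{S_i}^\dagger)$ with $0<g\le1$. If the singles act before the doubles, then the UCCSD Hessian at the singles-only representation of the ground state has an eigenvalue at most $64/(mg^2)$.*

For small fixed $g$ this tends to zero with the system size. With the doubles acting first, Theorem 2 bounds every eigenvalue below by $2$. Theorem 3 and Proposition 4 are proved in Section IV.

*Upper bounds.—* Theorem 1 gives an algorithm that needs neither a warm start nor an adiabatic path.

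**Theorem 5** (Convergence of SGD). *Let $H$ be $q$-weak with $q\le1/4$, and let $0<\epsilon\le n$. There is a truncation of the ansatz with $p\le n(4n/\epsilon)^q$ parameters on which projected SGD, started at $\theta=0$, outputs $\bar\theta$ with $\mathbb Ef(\bar\theta)\le E_0+\epsilon$. The number of single-shot gradient measurements is*
$$T=O\!\Big(\Lambda^3\,\frac{n^2}{\epsilon}\Big(\frac n\epsilon\Big)^{8q}\Big).$$
*The classical computation takes polynomial time.*

At a fixed error per mode this is $O(n)$ measurements, which matches Theorem 3. In general it is optimal up to the factor $(n/\epsilon)^{8q}$.

For merely summable interactions we select the excitations adaptively.

**Theorem 6** (Convergence for summable interactions). *Let $H$ be $1$-weak, and let $0<\epsilon\le1$. There is an algorithm that, with probability at least $0.99$, finds a UCC circuit of energy at most $E_0+\epsilon$. The circuit has $O(n^2/\epsilon)$ factors, each on $O(\log(2n/\epsilon))$ modes. The algorithm runs in time $\mathrm{poly}(n,\Lambda,1/\epsilon)$. Besides the queries (3), it measures the occupation numbers of states $U^\dagger PU|0\rangle$, where $P$ is a sampled string of $H$.*

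Both theorems are proved in Section V. Table I summarizes the results.

| Hypothesis | Ansatz | Target | Measurements |
|---|---|---|---|
| $q$-weak, $q\le1/4$ | truncated by cover cost | ground energy | $O((n^2/\epsilon)(n/\epsilon)^{8q})$ |
| $1$-weak | UCCSD, $p$ amplitudes | UCCSD minimum in $\mathcal X$ | $O(p^2n^2/\epsilon)$ |
| $1$-weak | selected adaptively | ground energy | $\mathrm{poly}(n,1/\epsilon)$ |
| $q$-weak, $\epsilon/n$ small | any, with oracle (3) | ground energy | $\Omega(n^2/\epsilon)$ |

TABLE I. Cost of reaching total energy error $\epsilon$, at fixed $\Lambda$.

*Conclusion.—* For weak, decaying interactions, the strong convexity assumed in [1] holds for a standard ansatz, all the way from the reference determinant to the ground state. The measurement cost is then close to that of non-interacting spins.

We do not know whether the factor $(n/\epsilon)^{8q}$ can be removed for SGD with finite-range interactions. We also do not know whether Theorem 1(b) holds for $q=1$ in some order. Strong correlation and unscreened Coulomb tails in extended systems lie outside our hypotheses.

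---

# Supplemental Material

## I. The commutator expansion

Set $w=0$ on singletons. Both costs are monotone under inclusion and satisfy
$$w(Z)\ge|Z|\ \text{ if }|Z|\ge2,\qquad w(Z\cup Z')\le w(Z)+w(Z')\ \text{ if }Z\cap Z'\ne\emptyset .$$
For the cover cost, the first inequality holds because (2) makes every price at least $4$.

For a nonnegative function $g$ on sets, write $\mathrm{loc}(g)=\max_x\sum_{Z\ni x}g(Z)$. Put
$$\varphi=we^w,\qquad \lambda=\mathrm{loc}\big((1+w)e^wu\big).$$
For the rank cost, $\lambda\le5e^4c/\Lambda$. For the cover cost, $w(X)\le\frac12\log(1/u_X)$ gives $(1+w)e^wu\le2u^{1/4}$, so $\lambda\le2c/\Lambda$.

Below, $C$ denotes absolute constants that do not depend on $c$ or $c_1$. We choose $c_1$ small, and then $c$ much smaller, so that
$$C(\lambda+\Lambda\delta^2)\le\delta/2,\qquad C(\lambda+\Lambda\delta)\le1/2,\qquad \delta+2\Lambda\delta\le1/4. \tag{S1}$$

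A product of monomials is zero or a signed monomial. Even monomials on disjoint sets commute. For a linear combination $O$ of monomials, let $|O|$ be the absolute sum of its coefficients. This bounds both $\|O\|$ and the $\ell_1$ norm of $O|0\rangle$ in the occupation basis.

The *flip set* of a monomial is the set of modes on which it has a factor $a_x$ or $a_x^\dagger$. Flip sets combine by symmetric difference. A product has zero vacuum expectation unless its flip set is empty.

Write $H=\sum_Mh_MM$ as a sum of monomials. Give $M$ the *root set* $Z_0=X$ if it comes from $V_X$, and $Z_0=\{x\}$ if it comes from $\omega_xn_x$. Expanding each conjugation gives
$$U^\dagger HU=\sum_Mh_M\sum_{k\ge0}\frac1{k!}\sum_{Z_1,\dots,Z_k}\theta_{Z_1}\cdots\theta_{Z_k}\,\mathcal C(M;Z_1,\dots,Z_k). \tag{S2}$$
Here $\mathcal C$ is the nested commutator $[\cdots[M,\kappa],\dots,\kappa]$ in which the $\kappa_{Z_i}$ appear in increasing order, with the smallest innermost. It satisfies $|\mathcal C|\le4^k$. It vanishes unless the tuple $(Z_0,\dots,Z_k)$ is *linked*, meaning that each $Z_i$ meets $Z_0$ or a set that comes earlier in the commutator.

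Write $w_i=w(Z_i)$. Call a tuple *admissible* if there is a tree on $\{0,\dots,k\}$, rooted at $0$, with the following property: for each $i\ge1$, the set $Z_i$ meets the set of its parent, and both sets have size at most $2w_i$.

Every linked tuple is admissible. Take as parent an earlier set that $Z_i$ meets. A non-root parent has size at most its own cost, which is at most $w_i$. The root has size at most $4\le2w_i$. Any connected tuple of sets of size at most $4$ is also admissible.

**Lemma S1.** *Let $g_0,\dots,g_k$ be nonnegative functions on sets, and let the sums below run over admissible tuples.*

*(i) For $a\ge1$ and a fixed set $S$,*
$$\sum_{Z_a=S}\ \prod_{i\ne a}g_i(Z_i)\le(2e)^kk!\,|S|\;\mathrm{loc}(g_0)\prod_{i\ge1,\,i\ne a}\mathrm{loc}(wg_i).$$

*(ii) For a fixed mode $x$,*
$$\sum_{x\in\bigcup Z_i}\Big(\sum_{d=0}^kw_d\Big)\prod_{i=0}^kg_i(Z_i)\le4(k+1)^2(2e)^kk!\;\mathrm{loc}\big((1+w)g_0\big)\prod_{i\ge1}\mathrm{loc}\big(|Z|\,wg_i\big).$$

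*Proof.* There are $(k+1)^{k-1}\le e^kk!$ trees, so fix one. Fix also an anchor vertex $j$. Let $B_j$ be the product, over all edges, of the size of the set at the endpoint nearer to $j$.

Hold $Z_j$ fixed, and sum over tuples in which adjacent sets meet. For any nonnegative functions $\tilde g_i$,
$$\sum B_j^{-1}\prod_{i\ne j}\tilde g_i(Z_i)\le\prod_{i\ne j}\mathrm{loc}(\tilde g_i). \tag{S3}$$
Indeed, summing over a leaf $i\ne j$ with neighbor $i'$ gives at most $|Z_{i'}|\,\mathrm{loc}(\tilde g_i)$. The factor $|Z_{i'}|$ cancels against $B_j$, and we continue by induction.

For an admissible tuple, the edge from $i$ to its parent contributes at most $2w_i$ to $B_j$.

For (i), take $j=a$. The edge from $a$ to its parent contributes $|S|$, so
$$1\le B_a^{-1}|S|\prod_{i\ge1,\,i\ne a}2w_i .$$
Insert this into the sum and apply (S3).

For (ii), choose $d$ and an anchor $j$ with $x\in Z_j$. There are at most $(k+1)^2$ choices. We claim that
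$$w_dB_j\le4(1+w_0)\prod_{i\ge1}2|Z_i|w_i .$$
This is immediate for $d=0$. For $d\ge1$, bound the contribution of the edge from $d$ to its parent by $\max_{i\geq 0}|Z_i|\le4\prod_{i\ge1}|Z_i|$. Bound every other edge by its $2w_i$. This leaves the factor $w_d$ unused and proves the claim. Now apply (S3), and then sum over $Z_j\ni x$. ∎

**Lemma S2.** *For the cover cost, $\sum_{Z\ni x,\,|Z|\ge2}e^{-2qw(Z)}\le1$ for every $x$.*

*Proof.* Assign to $Z$ a cheapest connected cover $X_1,\dots,X_k$. Then $e^{-2qw(Z)}=\prod_iu_{X_i}^q$, and each cover is assigned to at most $16^k$ sets. Label the members of the cover, choose a spanning tree and a member containing $x$, and sum from the leaves using (2). The total is at most
$$\sum_{k\ge1}\frac{16^k\,k^{k-1}\,4^{k-1}\,c^k}{k!}\le\sum_{k\ge1}(64ec)^k\le1 .\qquad∎$$

## II. The ground state lies in the feasible set

This section applies to both costs, and proves Theorems 1(a) and 2(a).

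Since $[H_0,\kappa_S]=\omega_S(\tau_S+\tau_S^\dagger)$, we can write
$$U^\dagger HU=H_0+\sum_S\omega_S\theta_S(\tau_S+\tau_S^\dagger)+K(\theta).$$
Here $K$ collects the terms of (S2) whose root comes from some $V_X$, together with those whose root comes from $H_0$ and which have $k\ge2$. Group them as $K=\sum_ZK_Z$ according to $Z=\bigcup_iZ_i$. Each $K_Z$ is real, Hermitian and even.

By subadditivity, $\varphi(Z)\le(\sum_dw_d)\prod_ie^{w_i}$. Apply Lemma S1(ii) with $g_i=e^w|\theta|$ for $i\ge1$, and with $g_0=e^wu$ or $g_0(\{x\})=\omega_x$. For $\theta\in\mathcal X$ we get
$$\mathrm{loc}\big(\varphi\,|K|\big)\le\sum_{k\ge0}4(k+1)^2(8e\delta)^k\big(\lambda+\Lambda\mathbf 1_{k\ge2}\big)\le C(\lambda+\Lambda\delta^2)\le\delta/2. \tag{S4}$$

Define the *residual*
$$r_S=\langle S|U^\dagger HU|0\rangle=\omega_S\theta_S+R_S(\theta),\qquad R_S=\langle S|K|0\rangle .$$
The vector $K_Z|0\rangle$ is supported on subsets of $Z$, and $\varphi$ is monotone. Hence $r_S=0$ unless $S$ is even and has finite cost, and
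$$\mathrm{loc}\big(\varphi\,|R(\theta)|\big)\le\delta/2,\qquad \mathrm{loc}\big(\varphi\,|R(\theta)-R(\theta')|\big)\le\tfrac12\|\theta-\theta'\|_w \tag{S5}$$
for $\theta,\theta'\in\mathcal X$. For the second bound, telescope the product of amplitudes in (S2). This replaces $\delta^k$ in (S4) by $k\delta^{k-1}\|\theta-\theta'\|_w$, and the sum is at most $C(\lambda+\Lambda\delta)\|\theta-\theta'\|_w$.

Because $\omega_S\ge|S|$, (S5) shows that $\Phi(\theta)_S=-R_S(\theta)/\omega_S$ is a contraction of $\mathcal X$. At its fixed point $\theta^*$ every residual vanishes. So $|0\rangle$ is an eigenvector of $U^\dagger HU$, with eigenvalue $f(\theta^*)$.

It remains to show that this eigenvector is the ground state. Write $U(\theta^*)^\dagger HU(\theta^*)=H_0+\sum_ZK'_Z$, where $K'$ includes the terms $\omega_S\theta^*_S(\tau_S+\tau_S^\dagger)$. Then $\mathrm{loc}(|K'|)\le\delta+2\Lambda\delta\le1/4$. Expand
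$$K'_Z|0\rangle=b_Z|0\rangle+\sum_{S\subseteq Z}b_{Z,S}|S\rangle$$
and set
$$\bar K_Z=K'_Z-b_Z-\sum_Sb_{Z,S}(\tau_S+\tau_S^\dagger).$$
Since $\|\tau_S+\tau_S^\dagger\|=1$, we have $\|\bar K_Z\|\le2|K'_Z|$.

The operator $\bar K_Z$ is Hermitian, even and supported in $Z$, and it annihilates $|0\rangle$. It therefore annihilates every state in which $Z$ is empty, which gives
$$\bar K_Z\ge-2|K'_Z|\sum_{x\in Z}n_x .$$
Finally, $\sum_Zb_Z=f(\theta^*)$ and $\sum_Zb_{Z,S}=r_S=0$. Thus
$$U^\dagger HU-f(\theta^*)=H_0+\sum_Z\bar K_Z\ge\tfrac12\sum_xn_x .$$
So $|\theta^*\rangle$ is the unique ground state, and the gap is at least $1/2$. ∎

## III. The Hessian

Take the vacuum expectation of (S2). The terms with root in $H_0$ and $k\le1$ vanish. Those with $k=2$ sum to $\sum_S\omega_S\theta_S^2$, because
$$\langle0|[\tau_S+\tau_S^\dagger,\kappa_{S'}]|0\rangle=2\cdot\mathbf 1_{S=S'} .$$
Write $f=\sum_S\omega_S\theta_S^2+f_1$. Since $\omega_S\geq|S|$, both Hessian bounds follow from (S1) and the estimate
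$$|\partial_v^2f_1(\theta)|\le C(\lambda+\Lambda\delta)\sum_S|S|\,v_S^2 . \tag{S6}$$

Differentiating twice marks two indices $a\ne b$, and replaces their amplitudes by $v_{Z_a}v_{Z_b}$. Use $|v_{Z_a}v_{Z_b}|\le(v_{Z_a}^2+v_{Z_b}^2)/2$ and the symmetry of (S2) under relabeling. This gives
$$|\partial_v^2f_1|\le\sum_Sv_S^2\sum_{k\ge2}\frac{k^24^k}{k!}\,\Sigma_k(S),\qquad \Sigma_k(S)=\sum_{M,\ Z_a=S}|h_M|\prod_{i\ge1,\ i\ne a,b}|\theta_{Z_i}| .$$
Here $a,b$ are any two fixed indices. The sum $\Sigma_k$ runs over tuples with $\langle0|\mathcal C|0\rangle\ne0$, and roots in $H_0$ occur only for $k\ge3$. Hence (S6) follows once we prove
$$\Sigma_k(S)\le2(2e)^kk!\,|S|\,\big(\lambda+\Lambda\mathbf 1_{k\ge3}\big)\,\delta^{k-2}. \tag{S7}$$

**Proof of Theorem 1(b).** Call the indices $i\ge1$ other than $a,b$ *unmarked*. We split the tuples into two classes.

*Case 1: some unmarked $i$ has $w_i\ge w_b$.* Then
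$$1\le e^{-w_b}\prod_{i\text{ unmarked}}e^{w_i}.$$
Apply Lemma S1(i) with $g_b=e^{-w}$, and with $g_i=e^w|\theta|$ for unmarked $i$. Since $we^{-w}\le e^{-w/2}$ and $2q\le1/2$, Lemma S2 gives $\mathrm{loc}(wg_b)\le1$. These tuples therefore contribute at most half of the right side of (S7).

*Case 2: every unmarked $i$ has $w_i<w_b$.* The flip sets must cancel, so $Z_b$ is determined by $M$ and the other sets. We claim that the tuple stays linked when $Z_b$ is deleted.

If $Z_a\preceq Z_b$, then $Z_b$ may be taken to come last, and the claim is clear. Otherwise the commutator ends with $Z_b$ followed by $Z_a$. Let $Y$ be the union of the root and the unmarked sets. Cancellation of the flip sets gives $Z_a\triangle Z_b\subseteq Y$. If $Z_a$ did not meet $Y$, we would have $Z_a\subseteq Z_b$. That implies $Z_a\preceq Z_b$, a contradiction. So $Z_a$ meets $Y$, which proves the claim.

Deletion thus maps these tuples injectively to linked tuples with $k-1$ excitations, for each $M$. Lemma S1(i) bounds their contribution by the other half of (S7). ∎

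**Proof of Theorem 2(b).** Now every set has size at most $4$. We claim that if $\langle0|\mathcal C|0\rangle\ne0$, then deleting any $Z_b$ leaves a connected family that covers $Z_b$.

Some product of $M$ with one factor $\tau_{Z_i}$ or $\tau_{Z_i}^\dagger$ for each $i$ has nonzero vacuum expectation. In that product, each mode is created as often as it is annihilated. In particular, the remaining sets cover $Z_b$.

Let $Y$ be the union of one connected component of the remaining family. It meets $Z_b$, because the whole tuple is connected. The members of this component must change the number of particles in $Y$ by $\pm|Y\cap Z_b|$. They are even operators, so $|Y\cap Z_b|$ is even.

There can therefore be two components only if $|Z_b|=4$ and each component meets $Z_b$ in two modes. In that case all singles precede $Z_b$, so they lie in the component of the root. The other component consists of doubles, and changes the particle number by a multiple of $4$. This is a contradiction, and the claim follows.

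Deletion therefore always leaves an admissible tuple, which together with $M$ determines $Z_b$. The argument of Case 2 applies to all tuples and gives (S7).

Apply the same deletion to the first derivative, using Lemma S1(ii) and $\varphi(Z_b)\le4e^4$. This gives
$$\mathrm{loc}\big(\varphi\,|\nabla f_1|\big)\le C(\lambda+\Lambda\delta^2)\le\delta/2 .$$
So $\theta\mapsto-\frac12\Omega^{-1}\nabla f_1(\theta)$ maps the UCCSD section of $\mathcal X$ continuously into its interior. By Brouwer's theorem it has a fixed point. This is a critical point of $f$, and by strong convexity it is the minimizer. ∎

## IV. Lower bounds

**Proof of Theorem 3.** We use Assouad's method. Group the modes into $m=n/2$ pairs. For $s\in\{\pm1\}^m$ let
$$H_s=\sum_xn_x+g\sum_is_i(\tau_{S_i}+\tau_{S_i}^\dagger),\qquad g^2=20\epsilon/n .$$
These Hamiltonians share the bounds $u_{S_i}=2g$, and they are $q$-weak when $\epsilon/n$ is small.

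The excess energy of any state is a sum of nonnegative terms $e_i(s_i)$, one for each pair. The ground energy of a pair is $1-\sqrt{1+g^2}$, so
$$e_i(+1)+e_i(-1)\ge2\big(\sqrt{1+g^2}-1\big)\ge0.8g^2 .$$

The mean in (3) lies in $[-1/2,1/2]$. Flipping $s_i$ changes it by at most $g/(2|D|)$, and does so only for the at most $|D|$ pairs that meet $D$. For such a pair, the two answer distributions have relative entropy at most $g^2/(3|D|^2)$.

Let $P_s$ be the law of the transcript, and let $s^i$ be $s$ with $s_i$ flipped. The chain rule gives
$$\sum_i\mathrm{KL}(P_s\|P_{s^i})\le Tg^2/3 .$$
Suppose $T\le m/g^2$. By the Pinsker and Cauchy–Schwarz inequalities, $\sum_i\mathrm{TV}(P_s,P_{s^i})\le m/2$. The error averaged over $s$ is then at least
$$0.4g^2\,\mathbb E_s\sum_i\big(1-\mathrm{TV}(P_s,P_{s^i})\big)\ge0.2g^2m=2\epsilon .$$
Hence $T>m/g^2=n^2/(40\epsilon)$. ∎

**Proof of Proposition 4.** The ground state is $\psi=\prod_ie^{t\kappa_{S_i}}|0\rangle$ with $\tan2t=-g$. Put $\psi_i=\kappa_{S_i}\psi$ and $\psi_{0j}=\kappa_{S_0}\kappa_{S_j}\psi$. These vectors are orthonormal, and $\psi_{0j}$ is an eigenvector of energy $E_0+4\sqrt{1+g^2}$.

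The tangent vector of the single $S_i$ is $\psi_i$. The doubles act last and have amplitude zero. A calculation on two pairs shows that the tangent vector of the double $S_0\cup S_j$ is
$$\kappa_{S_0\cup S_j}\psi=\tfrac12\sin2t\,(\psi_0+\psi_j)+\cos2t\;\psi_{0j}.$$
Take $v_{S_0\cup S_j}=1$ and $v_{S_j}=-\frac12\sin2t$ for $1\le j\le m$, and take $v_{S_0}=-\frac m2\sin2t$. Then $\partial_v\psi=\cos2t\sum_j\psi_{0j}$. At the ground state,
$$\partial_v^2f=2\langle\partial_v\psi|(H-E_0)|\partial_v\psi\rangle\le8m .$$
On the other hand $\|v\|_2^2\ge m^2g^2/8$, so the Rayleigh quotient is at most $64/(mg^2)$. ∎

## V. Upper bounds

**Proof of Theorem 5.**

*Truncation.* Put $L=\frac12\log(4n/\epsilon)$, and keep the excitations with $w(S)\le L$. By Lemma S2 there are $p\le ne^{2qL}=n(4n/\epsilon)^q$ of them. The proof of that lemma also bounds the number of connected families of price at most $L$, so the excitations can be listed in polynomial time.

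Let $\theta^L\in\mathcal X$ be $\theta^*$ with the other amplitudes set to zero. Since $\theta^*$ is a global minimizer, $\nabla f(\theta^*)=0$. Theorem 1(b) then gives
$$f(\theta^L)-E_0\le\tfrac32\Lambda\sum_{w(S)>L}|S|\,(\theta^*_S)^2\le\tfrac32\Lambda\delta^2ne^{-2L}\le\epsilon/4 .$$

*The estimator.* For each retained $S$, fix $x\in S$ and let
$$D_S=\{z:w(\{x,z\})\le L'\},\qquad L'=3L+\log(C\Lambda).$$
This set contains $x$ and is found by a shortest-path computation. By Lemma S2,
$$|D_S|\le2e^{2qL'}=O\big(\Lambda^{1/2}(n/\epsilon)^{3q}\big).$$

Each $a_x^\dagger$ is an average of two Majorana operators with phases. So $\kappa_S=2\,\mathbb E\,Q$ for a random unitary string $Q$. Query (3) with $D=D_S$ and $\psi=|\theta\rangle$, and let $\psi'$ be prepared by the same circuit with $Q$ inserted at the position of $S$. Then $16\Lambda|D_S|\,y$ is an unbiased estimate of $\partial_S\langle\theta|H_{D_S}|\theta\rangle$.

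This differs from $\partial_Sf$ by terms of (S2) that have $Z_a=S$ for some $a$ and a root that misses $D_S$. Such a tuple has $\sum_iw_i>L'$, so
$$1\le e^{L-L'}\prod_{i\ne a}e^{w_i}.$$
By Lemma S1(i), the bias is at most
$$e^{L-L'}|S|\,(\Lambda+\lambda)\sum_{k\ge1}k(8e)^k\delta^{k-1}\le C\Lambda Le^{L-L'}=Le^{-2L}.$$

Choose $S$ uniformly at random, multiply its estimate by $p$, and place the result in coordinate $S$. The resulting vector $\hat g$ satisfies
$$\|\hat g\|_2\le G:=16\Lambda p\max_S|D_S|,\qquad \|\mathbb E\hat g-\nabla f\|_2^2\le\beta^2:=pL^2e^{-4L}\le\epsilon/4 .$$

*Descent.* We follow the analysis of [19], keeping track of the bias. Start from $\theta_1=0$. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t-\frac2{t+1}\hat g$ onto the truncated section of $\mathcal X$. The projection is a convex quadratic program of polynomial size.

Since $\nabla^2f\succeq2I$, Young's inequality gives, conditionally on $\theta_t$,
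$$\mathbb E\hat g\cdot(\theta_t-\theta^L)\ge f(\theta_t)-f(\theta^L)+\tfrac12\|\theta_t-\theta^L\|_2^2-\tfrac12\beta^2 .$$
Put $d_t=\mathbb E\|\theta_t-\theta^L\|_2^2$. Projection does not increase the distance to $\theta^L$, so
$$\mathbb Ef(\theta_t)-f(\theta^L)-\tfrac12\beta^2\le\frac{t-1}4\,d_t-\frac{t+1}4\,d_{t+1}+\frac{G^2}{t+1}.$$
Multiply by $t$ and sum over $t\le T$. The terms in $d_t$ telescope. For $\bar\theta=\sum_t2t\,\theta_t/(T(T+1))$, convexity gives
$$\mathbb Ef(\bar\theta)\le f(\theta^L)+\tfrac12\beta^2+\frac{2G^2}{T+1}.$$
Taking $T=\lceil4G^2/\epsilon\rceil$ proves the theorem. ∎

For the UCCSD entry of Table I, use the same argument with Theorem 2(b), and compare with the UCCSD minimizer. Take $D_S$ to be the set of all modes, so that $\beta=0$ and $G=16\Lambda pn$.

**Proof of Theorem 6.** We use the rank cost.

*A sparse approximate solution.* Let $s_\xi(z)=\mathrm{sign}(z)\max(|z|-\xi,0)$, and define
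$$\Phi_\xi(\theta)_S=-s_\xi(R_S(\theta))/\omega_S .$$
The function $s_\xi$ is $1$-Lipschitz and does not increase absolute values. By (S5), $\Phi_\xi$ is a $\frac12$-contraction from $\mathcal X$ into $\frac12\mathcal X$. Its fixed point $\theta^\xi$ is continuous in $\xi$, and $\theta^0=\theta^*$.

At $\theta^\xi$ we have $|r_S|=\min(\xi,|R_S|)$. By (S5), $\sum_S|R_S|\le n$. The energy variance is therefore
$$\sum_Sr_S^2\le\xi n .$$
Take $\xi=\epsilon/(100n)$. For every threshold between $0$ and $\xi$, the energy lies within $1/10$ of the spectrum of $H$. The gap is at least $1/2$, so continuity forces $f(\theta^\xi)\le E_0+1/10$.

Now take the expectation of $(H-E_0)(H-E_0-\frac12)\ge0$. This gives
$$\big(f(\theta^\xi)-E_0\big)\big(E_0+\tfrac12-f(\theta^\xi)\big)\le\xi n ,$$
and hence $f(\theta^\xi)-E_0\le\epsilon/40$.

*One round of the iteration.* Suppose $\theta\in\mathcal X$ has polynomially many nonzero entries. By (S5), $\Phi_\xi(\theta)_S$ can be nonzero only if $\varphi(S)\le1/\xi$. It also requires that either $\theta_S\ne0$ or $|r_S|>\xi$.

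Write $H=\sum_l\alpha_lP_l$ with unitary strings $P_l$, where $\alpha_l>0$ and $\sum_l\alpha_l\le2\Lambda n$. Sample $l$ with probability proportional to $\alpha_l$, prepare $U^\dagger P_lU|0\rangle$, and measure all occupation numbers. By Jensen's inequality, outcome $S$ has probability at least $r_S^2/(2\Lambda n)^2$. So polynomially many samples reveal every $S$ with $|r_S|>\xi$, except with exponentially small probability.

Form a list $\mathcal L$ from the nonempty outcomes and the support of $\theta$, and discard the sets with $\varphi(S)>1/\xi$. For $S\in\mathcal L$, estimate $r_S$ to accuracy $\eta\le\xi/2$ by repeating the query (3). Use $\psi=U|S\rangle$ and $\psi'=U|0\rangle$, and let $D$ be the set of all modes. This is the gradient measurement for an extra pulse $\kappa_S$ placed at the input.

These estimates determine $\Phi_\xi(\theta)$ up to an error $\nu=|\mathcal L|\eta/\xi$ in $\|\cdot\|_w$. By Hoeffding's inequality, any inverse-polynomial $\nu$ can be reached at polynomial cost. A nonzero entry of the new iterate has $|R_S|>\xi/2$, so there are at most $2n/\xi=O(n^2/\epsilon)$ such entries. Each has $|S|\le\log(1/\xi)$.

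*Convergence.* Start from $\theta=0$, and take $\nu\le\min\big(\delta/2,\ \epsilon/(32\Lambda n^2)\big)$ in every round. The iterates then stay in $\mathcal X$. After $t$ rounds, the iterate is within $2^{-t}\delta+2\nu$ of $\theta^\xi$. Since $\|\kappa_S\|=1$,
$$|f(\theta)-f(\theta')|\le2\|H\|\sum_S|\theta_S-\theta'_S|\le4\Lambda n^2\|\theta-\theta'\|_w .$$
So $O(\log(2n/\epsilon))$ rounds give energy at most $E_0+\epsilon$. A union bound over the rounds completes the proof. ∎
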